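\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\M{\mathsf{M}}
\def\J{\mathcal{J}}
\def\osc{\operatorname{osc}}
\def\dev{\operatorname{dev}}
\begin{document}

\title{Fluctuations Below the Cube Root for a Nucleation Growth Process\\ in 2+1 and Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study KPZ growth on a $d$-dimensional substrate through a model in which parabolic islands nucleate at discrete times, with Poisson positions and an exponential intensity of heights. For every $d\ge2$, and for the droplet and the flat substrate, we prove that the height fluctuations are at most of order $t^\beta$ for some $\beta<1/3$. Likewise the wandering exponent is below $2/3$, and the roughness exponent of the initially flat surface is below $1/2$. The gaps are not explicit. The proof expresses the height correlations through a vector attached to the point where two optimal paths merge, and shows that this vector forgets its direction from scale to scale.
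\end{abstract}

A surface which grows by random deposition becomes rough. According to Kardar, Parisi and Zhang (KPZ) \cite{KPZ}, it does so with exponents which, at strong coupling, depend only on the dimension $d$ of the substrate. For $d=1$ the height fluctuates as $t^{1/3}$, correlations spread as $t^{2/3}$, and height differences grow as $|x|^{1/2}$. Pr\"ahofer and Spohn \cite{PS}, building on \cite{BDJ}, found even the limit laws by mapping polynuclear growth (PNG) to increasing subsequences. They observed that the polymer picture persists for $d\ge2$, and they ended with the question of how the fluctuations scale there.

Simulations in $2+1$ dimensions give a growth exponent near $0.24$ \cite{PP}. The rigorous upper bounds known to us are far from this value. For first passage percolation and for higher dimensional increasing subsequences one has the exponent $1/2$ \cite{Kesten,BB}, and logarithmic improvements are known for several models \cite{BKS}. A small power has recently been gained for rotation invariant first passage percolation \cite{BSS}. For the progress on the exponent $1/3$ in planar models we refer to \cite{KSZ}, and for a survey of higher dimensions to \cite{LGO}. These results leave open whether a second lateral dimension lowers the exponents at all.

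In this letter we prove that it does, for a relative of PNG with parabolic islands. At each time $n\in\mathbb Z+\frac12$, called a layer, we take an independent Poisson process of seeds $(z,m)\in\R^d\times\R$ with intensity $dz\,e^{-m}dm$. A seed starts an island at $z$, at height $m$ above the present surface. The islands spread according to $\partial_th=\frac12|\nabla h|^2$, and their upper envelope is the new surface.

In the polymer picture a \emph{path} is a piecewise linear curve which sits on a seed at each layer and has no other corners. Its weight is
\[
W(\gamma)=\sum_{\text{seeds on }\gamma}m-\frac12\int|\dot\gamma|^2 .
\]
For integers $s<t$ let $L(x,s;y,t)$ be the largest weight of a path from $(x,s)$ to $(y,t)$. A maximizer is called a geodesic. Then
\[
h(x,t)=\sup_y\,[h_0(y)+L(y,0;x,t)] .
\]
The flat substrate is $h_0=0$. The droplet has $h_0(0)=0$ and $h_0=-\infty$ elsewhere.

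\begin{theorem}
Let $d\ge2$. There are $v\in\R$ and $\beta<1/3$, depending only on $d$, with the following property. For the droplet and for the flat substrate, for all $1\le q<\infty$ and all integers $t\ge1$,
\[
\|h(0,t)-vt\|_q\le C_q\,t^{\beta},\qquad
\big\|\max_s|\gamma(s)|\big\|_q\le C_q\,t^{(1+\beta)/2},
\]
where $\gamma$ is the optimal path ending at $(0,t)$. For the flat substrate, uniformly in $t$,
\[
\|h(x,t)-h(0,t)\|_q\le C_q\,(1+|x|)^{2\beta/(1+\beta)} .
\]
\end{theorem}

The mechanism is as follows. Two geodesics with a common endpoint merge at some seed. Let $\omega$ be the difference of their velocities on arrival. The gradient of the height correlation function turns out to be a weighted mean of $\omega$. Since $\omega$ is microscopic, a height fluctuation $\Sigma$ builds up over a distance $w$ only if $\Sigma^2\lesssim w$. Together with $w^2=t\Sigma$ this is the exponent $1/3$. For $d=1$ the two paths are ordered and $\omega$ has a fixed sign. For $d\ge2$ the paths can turn around each other. We show that, unless $\Sigma$ is already much smaller than $t^{1/3}$, they are free to do so on a positive fraction of all scales. Then $\E\,\omega$ decays as a power.

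Several ingredients have predecessors. Poisson forcing with quadratic action appears in \cite{BCK}, and the intensity $e^{-m}dm$ underlies the Gumbel fronts of \cite{BD}. Our first lemma is a Poisson relative of the Gaussian integrations by parts in \cite{GK}. Spreading a rotation over many scales is the classical route to decay in two-dimensional spin systems \cite{MS}. Barriers imposed around a geodesic through positive correlations are taken from \cite{BSaS}, and the use of record scales from \cite{BSS}. The comparison of height and lateral fluctuations follows \cite{NP}.

\medskip
We begin with some generalities. Constants $c,C$ depend only on $d$ and on the order of the moment considered, unless indicated otherwise. Replacing the seeds of each unit cube by their largest mark, and summing $e^{W/2}$ over sequences of cubes, shows that geodesics exist and that $\E e^{L(0,0;0,t)/2}\le C^t$. Over one layer $L$ is a Gumbel variable. Hence $L$ has all moments. By superadditivity $v=\lim\E L(0,0;0,t)/t$ exists, and \emph{from now on we subtract $v$ per unit time from all weights}. Geodesics between given points, or between seeds, are almost surely unique.

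Moving each layer by its own rigid motion preserves the law of the seeds. In particular
\[
X(x,s;y,t)=L(x,s;y,t)+\frac{|x-y|^2}{2(t-s)}
\]
is stationary in $(x,y)$, with the law of $X_{t-s}=L(0,0;0,t-s)$. The deficit $D(t)=-\E X_t$ is nonnegative and $o(t)$.

We use three standard facts. For a Poisson process $\xi$ of intensity $\nu$, Mecke's formula reads $\E\sum_{p\in\xi}G(p,\xi)=\int\E G(p,\xi\cup\{p\})\nu(dp)$, and similarly for several points. Harris' inequality says that decreasing events are positively correlated. For both see \cite{LP}. Burkholder's inequality gives $\|\sum d_b\|_q^2\le C\sum\|d_b\|_q^2$ for martingale increments and $q\ge2$. The first two facts have the following consequence.

\begin{itemize}
\item[(H)] Condition on one or two geodesics between given points, with their marks, and possibly on all seeds outside some region. The remaining seeds are Poisson, conditioned on the decreasing event that they offer no better path. So for them decreasing events are at least as likely, and increasing events at most as likely, as without conditioning.
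\end{itemize}

Fix $t$ and let $F(x)=X(x,0;0,t)$. Let $\gamma,\gamma'$ be the geodesics to $(0,t)$ from $(x,0)$ and from $(0,0)$. Let $T$ be the first layer at which they share a seed, so that they coincide afterwards, and put $\omega=\dot\gamma'(T-)-\dot\gamma(T-)$. If they share no seed, put $\omega=0$.

\begin{lemma}\label{id}
$\nabla_x\,\E\big(F(x)-F(0)\big)^2=2\,\E\big[(1-T/t)\,\omega\big]$.
\end{lemma}

\begin{proof}
Let $a_n,a_n'$ be the velocity jumps of $\gamma,\gamma'$ at layer $n$. Then
\[
\nabla F(x)=\dot\gamma(0)+x/t=-\sum_n(1-n/t)a_n .
\]
Condition on all layers but $n$. We have $F(x)=\max(\psi(z)+m)$ and $F(0)=\max(\psi'(z)+m)$, with maxima over the seeds of layer $n$. Here $\psi,\psi'$ are locally Lipschitz, tend to $-\infty$ quadratically, and have gradients of linear growth. At the maximizers $\nabla\psi=a_n$ and $\nabla\psi'=a'_n$.

Put $Y=F(x)-F(0)$, $g=F(x)-\psi(z)$ and $g'=F(0)-\psi'(z)$. By Mecke's formula
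\[
\E[Ya_n]=\E\int H\,\nabla\psi\,dz,\qquad
H=\int_g^\infty e^{-m}\big(Y+m-g-(m-g')_+\big)dm .
\]
With $A=e^{-\max(g,g')}$ one has $\partial_{g'}H=A$ and $(\partial_g+\partial_{g'})H=-H$. Thus $\nabla_zH=H\nabla\psi+A\nabla(\psi-\psi')$, and the left side integrates to zero. Now $A$ is the intensity of the added seeds at $z$ which would be optimal in both problems. Using Mecke's formula once more,
\[
\E[Ya_n]=-\E\big[a_n-a'_n;\ \gamma,\gamma'\text{ share their seed at }n\big].
\]
On this event $a_n-a_n'$ equals $\omega$ if $n=T$ and vanishes if $n>T$.
\end{proof}

\medskip
Since the size of the fluctuations is unknown, we next construct a sequence of natural units. Let $\tau$ be a power of two. By \emph{units $(\tau,E)$} we mean that time is measured in multiples of $\tau$, weights in multiples of $E$, and lengths in multiples of $\sqrt{\tau E}$. The formula for $W$ keeps its form. The original integer times are now called grid times.

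Fix $a=1/100$. For a time window contained in $[-1,1]$, by default all of it, let $\M$ be the least number such that
\begin{equation}\label{M}
|X(x,s;y,s')|\le\M\,(s'-s)^{1/5}(1+|x|+|y|)^a,\qquad m\le\M\,\tau^{-1/5}(1+|z|)^a
\end{equation}
for all $x,y$, all grid times $s<s'$ and all seeds in the window. It depends only on the layers in the window.

\begin{lemma}\label{chain}
Let $S(1)\ge1$ and $2^{1/4}\le S(2u)/S(u)\le2^{3/4}$, and let $q$ be large. Suppose that $\P(|X_u|>yS(u))\le y^{-q}$ for all $y>0$ and all powers of two $u\le16\tau$. Then in units $(\tau,yS(\tau))$, with $y\ge1$,
\[
\P(\M>b)\le C(1+b^{-C})(yb)^{-q},\qquad b>0 .
\]
\end{lemma}

\begin{proof}
We work in the original units. For each power of two $u$ take a spatial grid of mesh $(c\min(b,1)\,u\,yS(u))^{1/2}$. For $r=1,2,4,\dots$ consider the segments of duration $u$ with the following properties. They start at an integer time which is a multiple of $u/4$ and is at most $C\tau$ in modulus. Their ends lie within distance $Cr\sqrt{\tau yS(\tau)}$ of the origin, on grids belonging to durations comparable to $u$. Their number is at most $(Cr\tau/(u\min(b,1)))^{2d+1}$. We require that each of them satisfy
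\[
|X|\le c\,b\,yS(\tau)(u/\tau)^{1/5}r^a .
\]
One segment fails with probability at most $C(yb(\tau/u)^{1/20}r^a)^{-q}$, and for large $q$ the sum over all segments has the asserted form. We impose the same bound, with $u=1$, from above on the marks, and in modulus on the variables $\max(m-4|z-p|^2)$, with $p$ on the finest grid. These have exponential tails. The latter variables bound $X$ from below over one layer for arbitrary endpoints, because $X(x,0;x',1)=\max(m-2|z-\frac{x+x'}2|^2)-v$.

Given $(x,s)$ and $(x',s')$, cut $[s,s']$ into dyadic intervals whose lengths are comparable to one plus their distance from the ends, with unit intervals at both ends. Round the positions of the straight line at the cuts to the corresponding grids, and concatenate. The rounding costs at most $Cc\,b\,yS(u)$ for an interval of length $u$. Summing over $u$ gives the lower bound in (\ref{M}).

For the upper bound, prolong the line on both sides, by times comparable to $s'-s$, to one of our segments of duration at most $8(s'-s)$. Then use superadditivity and the lower bound for the two added pieces.
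\end{proof}

\begin{lemma}\label{growth}
Suppose that $\|\M\|_q\le A$ in units $(\tau,E)$, with $q$ large. Then $\E|X_{K\tau}|\le C(A)K^{3/5}E$ for all powers of two $K$.
\end{lemma}

\begin{proof}
Define
\[
\Omega(t)=\E\sup_x\big[X(x,0;0,t)-X_t-|x|^2/2t\big].
\]
Splitting a geodesic in the middle gives $D(t)\le\frac12D(2t)+\Omega(t)$. Since $D(t)=o(t)$,
\begin{equation}\label{double}
D(t)\le\sum_{k\ge0}2^{-k}\,\Omega(2^kt).
\end{equation}
So it suffices to bound $\Omega(K\tau)$ and $\E|X_{K\tau}-\E X_{K\tau}|$.

Work in the given units and cut $[0,K]$ into $K$ blocks. Let $\M_*$ be one plus the largest $\M$ among the blocks and independent copies of them. For $|x|\le K^2$, comparison with the straight line shows that the geodesic lies within $CK^2\M_*$ of the origin at the ends of all blocks. Resampling one block, or moving $x$ by $K^{-2}$, therefore changes $X$ by at most $CK^{2a}\M_*^2$.

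By Burkholder's inequality $\|X-\E X\|_{q/2}\le CK^{1/2+2a+2/q}$. A union bound over $CK^{4d}$ points gives $\E\sup_{|x|\le K^2}|X-\E X|\le CK^{3/5}$. For $|x|>K^2$ we have $X-X_{K\tau}\le CK^{1+2a}\M_*^2|x|^a$. This beats the parabola only if $\M_*\ge c\sqrt K$, and it contributes $O(1)$ to $\Omega$.
\end{proof}

With $\tau=1$ we obtain $\sigma_i:=1+\E|X_{2^i}|\le C2^{3i/5}$. We may thus define
\[
\Sigma_j=\max_{i\ge0}\ \sigma_i\min\{2^{(j-i)/4},2^{3(j-i)/4}\},\qquad
w_j=(2^j\Sigma_j)^{1/2},\qquad \J=\{i:\Sigma_i=\sigma_i\}.
\]
Then $2^{1/4}\le\Sigma_{j+1}/\Sigma_j\le2^{3/4}$, and every maximizer $i$ belongs to $\J$. By \emph{scale $j$} we mean the units $(2^j,\Sigma_j)$.

\begin{lemma}\label{moments}
For every $q$ and every $j$, at scale $j$ one has $\|\M\|_q\le C$.
\end{lemma}

\begin{proof}
Let $N\ge1$ be the least number such that $\P(|X_{2^j}|>yN\Sigma_j)\le y^{-q}$ for all $y>0$ and $j\le j_0$. By Lemma \ref{chain} it suffices to bound $N$ uniformly in $j_0$, for each large $q$.

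Cut $[0,2^j]$ into $K=2^k$ blocks and use the units $(2^{j-k},yN\Sigma_{j-k})$. Suppose that all blocks have $\M\le K^{1/8}$ and all but one have $\M\le1/K$. Then
\[
|X_{2^j}|\le yN\Sigma_{j-k}\sup_{r\ge0}\big[2K^{1/8}(1+2r)^a-2r^2/K\big]\le\tfrac12yN\Sigma_j
\]
for large $K$. By Lemma \ref{chain} and independence, the supposition fails with probability at most $CK^{1-q/8}y^{-q}+C(K)y^{-2q}$. For suitable $K$ and $y_0$ this is below $y^{-q}$ whenever $y\ge y_0$.

For $1\le y<y_0$, Markov's inequality bounds $\P(|X_{2^j}|>\frac12yN\Sigma_j)$ by $2/N$. The cases $j<k$ are finitely many. So if $N$ exceeded a certain constant, $N/2$ would also be admissible.
\end{proof}

From here on we take $\M\ge1$. For a path of duration $u$, let $\Delta$ be its displacement, $\dev$ its largest distance from the linear interpolation of its ends, and $\osc$ its diameter. Write $\|\gamma\|=\max|\gamma|$ and $\bar u=\max(u,1/\tau)$. The ends need not be at grid times. Cutting the path at the grid times next to its ends and next to the point of largest deviation, we get from (\ref{M})
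\begin{equation}\label{U}
W(\gamma)\le C\M\,\bar u^{1/5}(1+\|\gamma\|)^a-\frac{|\Delta|^2+4\dev^2}{2u}.
\end{equation}
The last fraction is at least $\osc^2/4u$. For a geodesic between grid times, with ends within distance $r$ of the origin, (\ref{M}) and (\ref{U}) give
\begin{equation}\label{dev}
\dev\le C\M(1+r)^{1/2}u^{3/5}.
\end{equation}

We note three consequences. First, by dyadic subdivision a geodesic of duration one is H\"older-$\frac12$, with a constant polynomial in $\M$ and $r$. Second, moving its ends by at most $\rho\in[1/\tau,1]$, and rerouting it during a time $\sqrt\rho$ at each end, changes $X$ by at most
\begin{equation}\label{mod}
C(\M+r)^3\rho^{1/10}.
\end{equation}
Third, suppose that a geodesic has $|\gamma(0)|\le1$ in the original units. Put $r_j=|\gamma(\pm2^j)-\gamma(0)|/w_j$, and let $\M_j$ denote $\M$ at scale $j$. Since $w_{j+1}\le2^{7/8}w_j$, (\ref{dev}) yields
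\begin{equation}\label{rec}
r_j\le2^{-1/8}r_{j+1}+C\M_{j+1}(1+r_{j+1})^{1/2}\le2^{-1/16}r_{j+1}+C\M_{j+1}^2 .
\end{equation}

On the scales in $\J$ our upper bounds are attained, in the following sense.

\begin{lemma}\label{record}
For all large $i\in\J$ one has $D(2^i)\ge c\Sigma_i$. Moreover there are $j\in[i,i+C]$ and $|x|\le Cw_j$ such that $\E|F(x)-F(0)|\ge c\Sigma_j$ for $t=2^j$.
\end{lemma}

\begin{proof}
Work at scale $i$. If $D\le1/4$, then $\E|X-\E X|\ge1/4$. Take $|z|$ to be a large constant. By (\ref{dev}), the variables $X(0,0;0,1)$ and $X(z,0;z,1)$ are unlikely to change when the far side of the bisecting hyperplane is resampled. So they are close in $L^1$ to independent copies, and their maximum has mean at least $-D+c$.

Travel along a straight line for $K$ blocks to the better of the two positions, use it, and return in $K$ blocks. The mean weight is at least $c-(2K+1)D-|z|^2/K$. It is also at most $0$. A large constant $K$ gives $D\ge c$.

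Since $\Omega(2^j)\le C\Sigma_j$, (\ref{double}) now shows that $\Omega(2^j)\ge c\Sigma_j$ for some $j\in[i,i+C]$. By Lemma \ref{moments} and (\ref{mod}), the supremum in $\Omega$ may be restricted to a bounded number of points $|x|\le Cw_j$, at the loss of a factor two. One of these points has the required property.
\end{proof}

Such scales are frequent when the fluctuations are large. If $\Sigma_j>2^{1/4}\Sigma_{j-1}$, a maximizer $i$ in the definition of $\Sigma_j$ satisfies $i\ge j$. Lemmas \ref{growth} and \ref{moments} force $i\le j+C$. Hence, for some $\alpha=\alpha(d)>0$ and all large $J$, the inequality $\Sigma_J\ge2^{0.29J}$ implies $|\J\cap[1,J]|\ge2\alpha J$.

Call $j$ \emph{rich} if $|\J\cap(j-n,j]|\ge\alpha n$ for all $n\le j$. The record times of $j\mapsto|\J\cap[1,j]|-\alpha j$ are rich. Therefore
\begin{equation}\label{rich}
\Sigma_J\ge2^{0.29J}\quad\Longrightarrow\quad\text{at least $\alpha J$ scales $j\le J$ are rich.}
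\end{equation}
If $j$ is rich and $Ck\le j$, there is an $i\in\J$ with $k\le j-i\le Ck$.

At rich scales thin tubes are expensive, and poor regions are not too rare. Write $B(r)$ for the closed ball of radius $r$ around the origin. For a constant $M$ we shall refer repeatedly to the bound
\begin{equation}\label{star}
W(\gamma)\le M\bar u^{1/5}(1+\|\gamma\|)-\osc^2/4u .
\end{equation}

\begin{lemma}\label{tube}
The following statements hold uniformly over all sufficiently large rich scales.

(i) Given $M,p>0$ and an interval with dyadic rational ends, there is $\epsilon>0$ with the following property. For any fixed curve $\pi$, the probability that some path on the interval has $W\ge-M$, $\|\gamma-\pi\|\le2M$ and $\dev(\gamma-\pi)\le\epsilon$ is at most $p$.

(ii) Given $M,R,\Lambda$, there is a decreasing event of probability at least $c(M,R,\Lambda)>0$, determined by the seeds in $B(6R)$ at times $\pm[\frac12,1]$, with the following property. On it, every path in that region whose subpaths obey (\ref{star}) has $W\le1-\Lambda u$.
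\end{lemma}

\begin{proof}
Choose a smaller scale $i\in\J$ whose blocks have duration $1/K$, with $K$ large but bounded. In the present units its weight unit lies between $K^{-3/4}$ and $K^{-1/4}$, and its length unit is at least $1/K$.

Let $Z$ be the supremum of $X$ over one block, with the two ends ranging over given balls of radius $\rho$ at scale $i$. By Lemma \ref{record} and (\ref{mod}), for a small constant $\rho$ we have $\E Z\le-c$ at scale $i$. All moments of $Z$ are bounded.

In (i), the chord of $\gamma-\pi$ can be specified to the required precision in $O(K^{2d})$ ways. For each of them and for small $\epsilon$, the weight is at most a sum of independent copies of $Z$. The mean of this sum tends to $-\infty$ with $K$. By Burkholder's inequality it exceeds $-M$ with probability $O(K^{-q/2})$. Take $q>4d$ and $K$ large.

In (ii), we use that $\P(Z\le-c/2)\ge c$. Intersect these decreasing events over all blocks and over a bounded number of pairs of balls covering $B(6R)$, and retain the resulting bounds only for paths in $B(6R)$. Harris' inequality bounds the probability from below. Each complete block then costs at least $cK^{-3/4}$. By (\ref{star}) the two incomplete blocks gain at most $CMRK^{-1/5}$.
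\end{proof}

\medskip
We now turn to the rotation. Fix $t$, $x$, and a center $(y,s_0)$ with $s_0$ an integer. Regard the first two coordinates of $\omega$ as a complex number and set
\[
\omega_*=(\omega_1+i\omega_2)\,\mathbf 1\{T=s_0-\tfrac12,\ |\gamma(s_0)-y|\le1\}.
\]
We work at a large scale $j$ with $2^j<s_0<t-2^j$, with the center as origin. Let $f(z)$ and $f'(z)$ be the optimal weights from the two starting points to $(z,-1)$, and let $g(z)$ be the optimal weight from $(z,1)$ to the endpoint.

There will be constants $M,R,\delta,\epsilon_1,\ell,\epsilon_2,\Lambda,c_1$, chosen in this order. Here $M,R,\Lambda$ are large, the others are small, and $\delta,\ell$ are powers of two. The \emph{core} is the cylinder $[-\delta,\delta]\times B(1)$. Let $\xi$ denote the seeds outside the core.

We say that $\xi$ is a \emph{junction} if it contains three geodesics with the properties (J1)--(J5) below. They are called channels: $\pi_1,\pi_2$ run over $[-1,-\frac12]$, and $\pi_3$ runs over $[\frac12,1]$.

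\begin{itemize}
\item[(J1)] The channels lie in $B(M)$ and are H\"older-$\frac12$ with constant $M$. Their subpaths obey (\ref{star}), and those between grid times have weight at least $-M$.

\item[(J2)] For all $z$, $f(z)\le f(\pi_1(-1))+M+10^{-5}|z|^2$. The same holds for $f'$ with $\pi_2(-1)$, and for $g$ with $\pi_3(1)$.

\item[(J3)] There are a dyadic interval $I\subset[-\frac78,-\frac58]$ of length $\ell$ and two balls $B_1,B_2$ at distance at least $\epsilon_1$, such that during $I$ the $\epsilon_1/4$-neighborhood of $\pi_i$ lies in $B_i$. There are tent functions $\phi_1,\phi_2$, each with a coordinate vector as peak value, supported in the second quarter of $I$ and in the third quarter of $I'=[\frac58,\frac78]$ respectively, such that
\[
\Big|\int\dot\phi_1\cdot d(\pi_1-\pi_2)\Big|\ge\epsilon_2,\qquad
\Big|\int\dot\phi_2\cdot d\pi_3\Big|\ge\epsilon_2 .
\]
The \emph{label} $(I,B_1,B_2,\phi_1,\phi_2)$ is taken from a fixed finite list. The corners of the tents are rounded to layers.

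\item[(J4)] Over $[-\frac12,-\delta]$, and over $[\delta,\frac12]$, any two points of $B(M)$ are joined by a path in $B(R)$ of weight at least $-M^3$. For grid times $-\delta\le s<s'\le\delta$ and $2\le|z|,|z'|\le10$, there is a path of $\xi$ in $B(R)$ from $(z,s)$ to $(z',s')$ of weight at least $-1-C|z-z'|^2/(s'-s)$.

\item[(J5)] Remove the channel seeds from $\xi$. The rest satisfies the event $\mathcal B$: all paths within the times $[-1,1]$ obey (\ref{star}), and all paths in $B(6R)$ within the times $\pm[\frac12,1]$ have $W\le1-\Lambda u$. Moreover $\mathcal B$ keeps probability at least $c_1$ when the ring $[-1,1]\times(B(5R)\setminus B(2R))$ is resampled.
\end{itemize}

In words, the core is fed by two separate channels and drained by a third, and everything around them is poor. Let $\mathcal P_j$ be the event that $\xi$ is a junction, and let $V_j=V_j(\xi)=\E[\omega_*\,|\,\xi]$.

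\begin{lemma}\label{cancel}
Let $R$ be large in terms of $M$, and $\Lambda$ large in terms of the preceding constants. Let $\mathcal G$ be generated by the seeds outside $[-1,1]\times B(6R)$. There is $c_2>0$, depending only on $d$ and the listed constants, such that
\[
\big|\E[V_j\,|\,\mathcal G]\big|\le\E\big[\,|V_j|\,(1-c_2\mathbf 1_{\mathcal P_j})\,\big|\,\mathcal G\big].
\]
\end{lemma}

\begin{proof}
We map a junction to a configuration of comparable probability for which $V_j$ is rotated by a fixed angle. In this proof $C_M$ depends on $M$, and $C'$ may depend on all constants chosen before $\Lambda$.

\emph{The motion.} Let $A_\theta$ translate space at time $s$ by $\theta_1\phi_1(s)+\theta_2\phi_2(s)$. Let $U_\vartheta$ rotate the first two coordinates by an angle which rises linearly from $0$ to $\vartheta$ in the third quarter of $I$, and returns linearly to $0$ in the second quarter of $I'$, with corners at layers. Put $\Phi=U_\vartheta A_\theta$. It acts on paths by moving their vertices.

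Every path of $\xi$ in $B(2R)$ satisfies
\begin{equation}\label{inner}
W\le C_MR\,\bar u^{1/5}-\osc^2/4u .
\end{equation}
Indeed, between two visits to the same channel we may substitute the channel without losing weight. This leaves a bounded number of pieces, each obeying (\ref{star}), and gives (\ref{inner}) with $|\Delta|$ in place of $\osc$. Applying this to three subintervals gives (\ref{inner}).

Next, if a path lies in $B(5R)$ and all its subpaths obey (\ref{inner}), then
\begin{equation}\label{move}
|W(\Phi\gamma)-W(\gamma)|\le C'(|\theta|+\vartheta)(1+|W(\gamma)|),\qquad |\theta|,\vartheta\le1 .
\end{equation}
A tent changes the weight by $-\theta_i\int\dot\phi_i\cdot d\gamma-\frac12\theta_i^2\int|\dot\phi_i|^2$, which involves only a few positions. Each ramp of the rotation changes it by at most $C'\vartheta(1+|\int\gamma\wedge d\gamma|)$. Subdivide the ramp dyadically, down to the spacing of the layers. The area $|\int\gamma\wedge d\gamma|$ is at most $\|\gamma\|^2$ plus $C$ times the sum of $\osc^2$ over all the intervals. By (\ref{inner}), generation $k$ contributes at most $C'2^{-k}(2^{4k/5}+|W|)$. This is summable, and (\ref{move}) follows. We always take $|\theta|\le\theta_0$ and $\vartheta\le\theta_0$, with $\theta_0$ sufficiently small.

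\emph{Gates.} Consider a path of $\xi$ in $B(2R)$, within the times $\pm[\frac12,1]$, with weight at least $-C'$. By (\ref{inner}) each of its subpaths has weight at least $-C'$ as well. By (J5), a stretch without channel seeds then has duration at most $C'/\Lambda$ and diameter at most $C'/\sqrt\Lambda$. So during $I$ or $I'$ the path stays within $C'/\sqrt\Lambda$ of a single channel, and touches it in every interval of length $C'/\Lambda$.

On each channel call \emph{gates} the two seeds in the middle of the first and of the last quarter of $I$, respectively $I'$. In these quarters $\Phi$ is a constant rotation. Since channels are geodesics, a path as above which is optimal after the motion passes through both gates of its channel.

\emph{Compensation.} Put $B_3=B(R)$. Let $\mathcal W_i^\vartheta(\xi)$ be the maximum of $W(U_\vartheta\gamma)$ over the paths of $\xi$ in $B_i$, on $I$ for $i=1,2$ and on $I'$ for $i=3$. Set
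\[
\mathbf W^\vartheta=(\mathcal W_1^\vartheta-\mathcal W_2^\vartheta,\ \mathcal W_1^\vartheta+\mathcal W_3^\vartheta).
\]
By the preceding step, $\mathcal W_i^\vartheta(A_\theta\xi)$ is the best weight from gate to gate after the motion, plus a term independent of $\theta$ and $\vartheta$.

For $i=1,2$ it depends only on $\theta_1$, and its derivative is $-\int\dot\phi_1\cdot d\pi_i$ up to an error $C'(\Lambda^{-1/2}+\theta_0)$. The same holds for $i=3$ with $\theta_2$ and $\phi_2$. By (J3), the map $\theta\mapsto\mathbf W^\vartheta(A_\theta\xi)$ is therefore triangular and $C'$-bi-Lipschitz on $|\theta|\le\theta_0$. This includes $\vartheta=0$. By (\ref{move}) we can fix a constant $\vartheta>0$ so small that
\begin{equation}\label{comp}
\mathbf W^\vartheta(A_\theta\xi)=\mathbf W^0(\xi)
\end{equation}
always has a solution $|\theta|\le\theta_0/4$. It is unique, and is determined by the label and by the seeds in $B(2R)$. From now on $\Phi$ has these parameters.

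\emph{The new configuration.} At times $[-1,1]$ let $\xi^\circ$ equal $\xi$ in $B(2R)$, and a fresh Poisson process elsewhere. Let $\tilde\xi$ equal $\Phi\xi^\circ$ in $[-1,1]\times B(5R)$, and $\xi$ elsewhere. We impose two conditions on the fresh seeds. The bounds of $\mathcal B$ should hold for $\xi^\circ$ restricted to $B(5R)$, with the channel seeds removed. They should also hold for $\tilde\xi$ restricted to the complement of $B(3R)$. Given $\xi$, both events are decreasing, and by (J5) each has probability at least $c_1$. So both hold with probability at least $c_1^2$. Assume that they do.

Then every path of $\xi$ or of $\tilde\xi$ within the times $[-1,1]$ satisfies
\begin{equation}\label{glue}
W\le C_M(R+\|\gamma\|)-\osc^2/32u .
\end{equation}
To see this, cover space by the zones $|z|\le3R/2$, $R\le|z|\le4R$ and $|z|\ge3R$. For a path within one zone, (\ref{star}), (\ref{inner}) and (\ref{move}) give (\ref{glue}) with $16$ in place of $32$. Cut a general path into pieces, each within one zone, such that all but the last have diameter at least $R/4$ and meet $B(4R)$. For large $R$ such a piece has weight at most $-\osc^2/32u$, with its own diameter and duration. Summing with the Cauchy--Schwarz inequality gives (\ref{glue}).

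\emph{The optimal paths.} Add an \emph{arbitrary} core configuration to $\xi$ or to $\tilde\xi$. Let $\gamma$ maximize $f(\gamma(-1))+W(\gamma)+g(\gamma(1))$ among the paths on $[-1,1]$ which meet $B(5R)$. Normalize so that $f(\pi_1(-1))=g(\pi_3(1))=0$. We claim that $\gamma$ lies in $B(R)$ and has weight at least $-C'$ on each of $\pm[\frac12,1]$.

Suppose first that $\gamma$ uses no seed of the core. The channels and (J4) provide a competitor of value at least $-C_M$. If $\osc\ge R/2$, then $\|\gamma\|\le11\osc$, and (J2) and (\ref{glue}) bound the value of $\gamma$ by $-cR^2$. So $\osc<R/2$. Thus $\gamma$ lies in $B(4R)$ or in $B(6R)\setminus B(3R)$. Without a channel seed its value would be at most $C'-c\Lambda$. Hence it touches a channel and lies in $B(R)$. The bound on the weights follows from (J2) and (\ref{glue}).

Suppose now that $\gamma$ uses the core. We first note how to attach a connection from (J4) where $\gamma$ crosses the sphere $|z|=10$. Let $z$ be the adjacent seed inside the sphere. The part of the step between the sphere and $z$ has kinetic cost at least $\frac\tau2(10-|z|)^2$. Joining $z$ in half a step to the nearest point of $\{2\le|z'|\le10\}$ costs only $\tau(2-|z|)_+^2$. So attaching loses at most $1$.

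Define the initial part of $\gamma$ to end at the last crossing of the sphere between the time $-\delta$ and the first core seed, or at $-\delta$ if there is no such crossing. It ends in $B(10)$, and it can be replaced by $\pi_1$ followed by connections from (J4). Its value, including $f$, is therefore at least $-C_M$. As before, its diameter is less than $R/2$ and its weight on $[-1,-\frac12]$ is at least $-C'$. The final part is treated in the same way.

Finally, an excursion from $B(10)$ between two core seeds, which has duration $u$ and leaves $B(R)$, has weight at most $-cR^2/u$ by (\ref{glue}). By (J4) it could be replaced by one of weight at least $-C/u$. This proves the claim. The same proof applies to $f'$, with $\pi_2$ in place of $\pi_1$.

Thus $\gamma$ passes through the gates of one incoming channel and through those of $\pi_3$. Compare $\xi$, completed by some core, with $\tilde\xi$, completed by the same core rotated by $\vartheta$.
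\begin{itemize}
\item Paths which avoid $B(5R)$ are the same in both.
\item Inside $B(R)$ the two configurations agree before the first gate and after the last.
\item Inside $B(R)$ they differ by a rigid rotation between the second and the third gate.
\item By (\ref{comp}), the sum of the two gate-to-gate weights is the same in both, for either incoming channel.
\end{itemize}
So both geodesics make the same choices in the two configurations. If they use the same incoming channel, or if one of them avoids $B(5R)$, then $\omega_*=0$ in both. Otherwise they do not meet between the first two gates, and near the center they are simply rotated. Integrating over the core, whose law is rotation invariant, we obtain
\[
V_j(\tilde\xi)=e^{i\vartheta}\,V_j(\xi).
\]
Here we used uniqueness of geodesics, which holds almost surely also for $\tilde\xi$ by the next step.

\emph{The change of measure.} Fix the label. Let $G$ be the set of configurations for which the two maps above are $C'$-bi-Lipschitz and (\ref{comp}) has a solution $|\theta|\le\theta_0/4$. For every function $\varphi\ge0$,
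\begin{equation}\label{dens}
\E[\varphi(\Phi\xi^\circ);\ \xi^\circ\in G]\le C'\,\E\varphi(\xi^\circ).
\end{equation}
Indeed, replace $\xi^\circ$ by $A_\eta\xi^\circ$, which has the same law, and average over $|\eta|\le\theta_0/4$. Where $A_\eta\xi^\circ\in G$, its image is $U_\vartheta A_{\tilde\eta}\xi^\circ$, with $|\tilde\eta|\le\theta_0/2$ and $\mathbf W^\vartheta(A_{\tilde\eta}\xi^\circ)=\mathbf W^0(A_\eta\xi^\circ)$. Hence $\eta$ is a $C'$-Lipschitz function of $\tilde\eta$. Change variables, and use that $U_\vartheta A_{\tilde\eta}$ preserves the law for each fixed $\tilde\eta$. This gives (\ref{dens}).

Given $\mathcal G$, let $\nu$ be the law of $V_j$, let $\nu_1$ be its law restricted to $\mathcal P_j$, and let $\nu_2$ be $\nu_1$ rotated by $\vartheta$. Summing (\ref{dens}) over the labels gives $c_1^2\nu_2\le C'\nu$. So $\nu\ge b(\nu_1+\nu_2)$ for a constant $b>0$, and
\[
\Big|\int z\,d\nu\Big|\le\int|z|\,d\nu-b\big(2-|1+e^{i\vartheta}|\big)\int|z|\,d\nu_1 .\qedhere
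\]
\end{proof}

It remains to show that the actual merging point is surrounded by many junctions.

\begin{lemma}\label{main}
There is $c>0$ with the following property. If $t=2^n$ is large, $\Sigma_n\ge t^{0.3}$ and $|x|\le Cw_n$, then $\E(F(x)-F(0))^2\le w_n\,t^{-c}$.
\end{lemma}

\begin{proof}
Take $x$ on the first axis and let $\epsilon=\alpha/1000$. Outside an event of probability smaller than any power of $t$, both geodesics are H\"older-$\frac12$ at scale $n$ with constant $t^{\epsilon/4}$, and $|\omega|\le C\log t$.

For the second assertion, note that each seed of a geodesic is optimal given its two neighbors. Outside an event as above, all marks are at most $\log^2t+C\log(1+|z|)$, and every unit ball within distance $2t$ of the origin contains a mark above $-\log t$ in every layer. So all velocity jumps are $O(\log t)$, and $\omega$ is a difference of two of them. The moments of $\omega$ are polynomial in $t$, so the exceptional event is negligible.

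By Lemma \ref{id} it thus suffices to bound the first coordinate of $\E[(1-T/t)\omega]$ by $t^{-c}$ when $|x|\ge w_nt^{-\epsilon}$. In that case the H\"older bound forces $T>t^{1-3\epsilon}$. The times $T\ge t-2t^{1-3\epsilon}$ contribute at most $t^{-\epsilon}$, because of the factor $1-T/t$. We are left with proving
\begin{equation}\label{goal}
\sum_{s_0}\int_{|y|\le t}|\E\,\omega_*|\,dy\le t^{-c},
\end{equation}
where $2^J<s_0<t-2^J$ and $2^J\le t^{1-3\epsilon}<2^{J+1}$. Note that (\ref{rich}) applies to this $J$, and that the H\"older bound gives $r_J\le t^{2\epsilon}$ in (\ref{rec}).

Fix the center. At scale $j$ let
\[
\mathcal H_j=\big([-1,1]\times B(6R)\big)\setminus\big([-\tfrac12,\tfrac12]\times B(R)\big).
\]
Call a large rich scale $j\le J$ \emph{prepared} if the following three conditions hold.
\begin{itemize}
\item $\gamma$ and $\gamma'$ lie in $B(M)$ during $[-1,1]$.
\item (J1)--(J4) hold with $\pi_1,\pi_3$ taken from $\gamma$ and $\pi_2$ from $\gamma'$.
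\item After removing the core and resampling $\mathcal H_j$, all paths within $[-1,1]$ obey (\ref{star}) with probability at least $\frac12$.
\end{itemize}
We claim that, apart from the exceptional event and an event of probability $t^{-d-3}$, $\omega_*\neq0$ implies that at least $\alpha J/2$ scales are prepared.

Let $\mathsf m_l$ be the larger of the values of $\M$ at scale $l$ in the two windows $\pm[\frac12,1]$. For $l=0$ use $\pm[0,1]$. These variables are independent. Cutting a path at the times $0$ and $\pm2^l$, we obtain from (\ref{M})
\begin{equation}\label{shell}
\M_j\le C\Big(1+\sum_{l\le j}2^{-(j-l)/25}\,\mathsf m_l\Big)^2 .
\end{equation}
Here the lower bound on $X$ uses the straight line, and for the upper bound the kinetic cost of the deviation absorbs the factor with exponent $a$.

Let $\mathsf m_l^{(j)}$ be the same variable after resampling $\mathcal H_j$, independently for each $j$. Put $N_l=\mathsf m_l+\sum_{j\ge l}2^{-(j-l)/200}\mathsf m_l^{(j)}$. The $N_l$ are independent, and all their moments are bounded uniformly in $R$. Call $j$ regular if $N_l\le M_02^{|l-j|/200}$ for all $l\le J$. The number of irregular scales is at most
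\[
\sum_{l\le J}\big(1+400\log_2(N_l/M_0)\big)\mathbf 1\{N_l>M_0\}.
\]
Any prescribed exponential moment of a summand is at most $2$ once $M_0$ is large. So for a suitable $M_0$ the sum exceeds $\alpha J/100$ with probability at most $t^{-d-4}$.

Discard the irregular scales, and the lowest and the highest $\alpha J/10$ scales. At the remaining ones, (\ref{shell}) and (\ref{rec}) bound $\M_i$ and $r_i$ by a constant for $j\le i\le j+20$. For large $M$, the bounds (\ref{U}) and (\ref{dev}) then place both paths in $B(M)$ and give (J1).

For (J2), put $K=2^{20}$. Optimality of $\gamma$ gives
\[
f(z)+L(z,-1;\gamma(K),K)\le f(\gamma(-1))+L(\gamma(-1),-1;\gamma(K),K).
\]
Insert (\ref{M}) at scale $j+20$. The functions $f'$ and $g$ are treated in the same way.

The first part of (J4) follows from (\ref{M}) and (\ref{dev}). For the second part, join $z$ to $z'$ by a polygon of length at most $C|z-z'|$, with a bounded number of sides, which stays at distance at least $3/2$ from the origin. Follow each side by a geodesic. For small $\delta$ these geodesics avoid the core, by (\ref{dev}). If there are fewer layers than sides, follow the geodesic from $z$ to $z$ and move its endpoint to $z'$.

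At regular scales, (\ref{shell}) and (\ref{U}) give (\ref{star}) after the resampling. Suppose that the third condition failed at $\alpha J/20$ scales. The resamplings are independent given the seeds, so with conditional probability at least $\frac12$ more than $\alpha J/100$ scales would be irregular. This has probability at most $2t^{-d-4}$.

For (J3) we condition on $\gamma$. Before the time $T$ the path $\gamma'$ uses no seed of $\gamma$. By (H), Lemma \ref{tube}(i) with $\pi=\gamma$ applies to it. We apply the lemma first on $[-\frac78,-\frac58]$. Unless the event in the lemma occurs, the two paths are at distance at least $5\epsilon_1$ at some time. For small $\ell$, H\"older continuity then provides $I,B_1,B_2$.

We next apply the lemma on the second quarter of each possible $I$. We also apply it on the third quarter of $I'$, with $\pi=0$ and without conditioning. A deviation from the chord is detected by a tent, and by H\"older continuity the tent can be taken from a finite list. This gives (J3).

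For distinct $j$ these tests use disjoint layers. Taking $p$ small, the probability that they fail at $\alpha J/20$ rich scales is below $t^{-d-4}$. The claim is proved.

Choose $k$ so large that the cylinder $[-1,1]\times B(6R)$ of scale $i$ lies in the core of scale $j$ whenever $i\le j-k$. Let $\mathcal S$ be a set of large scales $j\le J$ with spacing at least $k$. Iterating Lemma \ref{cancel} from the inside outwards gives
\begin{equation}\label{prod}
|\E\,\omega_*|\le\E\Big[|\omega_*|\prod_{j\in\mathcal S}(1-c_2\mathbf 1_{\mathcal P_j})\Big].
\end{equation}
We take $\mathcal S$ random and independent of the seeds. Select each scale with probability $1/k$, and keep those with no other selected scale within distance $k$. Then $\mathcal S$ contains $cJ$ elements of any given set of $\alpha J/2$ large scales, except with probability $e^{-cJ}$.

Condition on $\mathcal S$, on $\gamma$ and $\gamma'$ with their marks, and on the seeds outside $\bigcup_{j\in\mathcal S}\mathcal H_j$. Reveal the regions $\mathcal H_j$ from the outside inwards. Whether $j$ is prepared is known before $\mathcal H_j$ is revealed, and $\mathcal P_j$ is known afterwards.

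Suppose that $j$ is prepared. If the other seeds in $\mathcal H_j$ were unconditioned, Lemma \ref{tube}(ii) and Harris' inequality would give $\mathcal B$ a probability at least $2c_1$. This defines $c_1$. The full condition (J5) would then have probability at least $c_1$. It is decreasing, so by (H) the true conditional probability of $\mathcal P_j$ is at least $c_1$.

Consequently the product in (\ref{prod}), divided by $1-c_1c_2$ for each prepared $j\in\mathcal S$, has conditional mean at most one. On the event that $\mathcal S$ contains $cJ$ prepared scales, the product therefore contributes at most $t^{-c}$. Now sum (\ref{prod}) over $s_0$ and integrate over $y$. The indicators in $\omega_*$ add up to at most the volume of the unit ball, and $|\omega|\le C\log t$. The events of probability $t^{-d-3}$ contribute $O(t^{-1})$. This proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of the Theorem]
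Let $i\in\J$ be large, and take $j$ and $t=2^j$ from Lemma \ref{record}. Either $\Sigma_j<t^{0.3}$, or Lemma \ref{main} gives
\[
c\,\Sigma_j^2\le(t\Sigma_j)^{1/2}\,t^{-c}.
\]
Hence $\sigma_i\le C2^{\beta i}$ for all $i\in\J$, with some $\beta\in[0.3,\frac13)$. The maximum which defines $\Sigma_j$ is attained in $\J$, so $\Sigma_j\le C2^{\beta j}$ for all $j$.

By Lemmas \ref{moments} and \ref{chain} we may now use the units $(\tau,C\tau^\beta)$, in which any prescribed moment of $\M$ is bounded. Take $t\le\tau<2t$. By (\ref{M}), for both initial conditions the centered height is at most $C\M^2$ in modulus, and the optimal path starts within $C\M$ of the origin. With (\ref{dev}) this gives the first two assertions.

For the third, choose $\tau=2^j$ comparable to $(1+|x|)^{2/(1+\beta)}$. If $\tau>t$, use the first assertion. Otherwise apply (\ref{rec}) backwards in time from the endpoint $(0,t)$. It shows that $r_j$ has bounded moments. Rerouting the optimal path to $x$ during the last $\tau$ units of time gives
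\[
h(x,t)\ge h(0,t)-C(\M_j+r_j)^2\,\tau^\beta .
\]
By translation invariance the roles of $0$ and $x$ can be exchanged.
\end{proof}

To summarize, in this model all three exponents lie strictly below the one-dimensional KPZ values as soon as two paths can turn around each other. The gap produced by the proof is tiny. We have obtained neither a lower bound on the exponents nor a limit law. The exponential intensity of the marks is used in an essential way only in Lemma \ref{id}, whereas the quadratic action is used throughout, so that the PNG model itself is not covered. By Lemma \ref{id}, the height correlations are governed by the rate at which two merging paths forget their relative direction. Determining this rate in $2+1$ dimensions remains open.

\end{document}
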